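\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{^\top}
\newcommand{\by}{\bm{y}}
\newcommand{\bS}{\bm{S}}
\newcommand{\ts}{t^{\star}}
\newcommand{\ms}{m^{\star}}
\newcommand{\mnet}{{\sf m}_{\mathrm{ave}}}
\newcommand{\lave}{\lambda_{\mathrm{ave},0}}
\newcommand{\cen}{\mathrm{cen}}
\newcommand{\nc}{\mathrm{nc}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title{Adaptive Social Learning without Moment Conditions: Exact Error
Exponents and the Limits of Cooperation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Adaptive Social Learning (ASL), the error probability decays
exponentially with the inverse of the step-size. The known exponent is
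common to all agents and can grow linearly with the network size. Its
derivation requires the log-likelihood ratios to have all exponential
moments, which already fails when testing the variance of a Gaussian.
This work determines the exponent under finite Kullback-Leibler
divergences and global identifiability alone, with arbitrary dependence
across agents, both in steady state and during the transient. The
answer contains a new threshold, set jointly by the tails of the data
and by the powers of the combination matrix. When the threshold is
active, agents in the same network can have different exponents, and
the gain from cooperation is limited by the degree of the agent rather
than by the size of the network. We then obtain the steady-state error
probability up to a factor $1+o(1)$ on the two sides of the threshold,
with no non-lattice condition. Finally, we show that one local
smoothing step, with no extra communication, restores the centralized
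exponent at every agent and at every time scale.
\end{abstract}

\section{Introduction and Motivation}
\IEEEPARstart{A}{gents} in a social learning network try to identify a
state of nature by combining private data streams with the beliefs of
their neighbors~\cite{Lalitha,book}. To let them follow a state that
changes over time, Bordignon, Matta, and Sayed~\cite{ASL} introduced
the ASL strategy, which discounts the past through a step-size
$\delta$. Their Theorem~4 states that the steady-state error
probability of every agent is $e^{-(\Phi+o(1))/\delta}$. The exponent
$\Phi$ is the same for all agents and depends on the network only
through its Perron eigenvector. For $N$ identical agents and a
doubly-stochastic matrix, it is $N$ times the exponent of an isolated
agent. Their Theorem~5 adds an upper bound for the transient phase.

Both theorems assume independent agents whose log-likelihood ratios
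have a Logarithmic Moment Generating Function (LMGF) that is finite on
the whole real line. The latter condition excludes tests between
Gaussian variances or between exponential rates. A simple example shows
that the conclusion depends on it. Let $100$ agents form a star with
Metropolis weights and observe independent exponential variables whose
mean is either $1$ (the truth) or $2$. The formula of~\cite{ASL}, if
applied outside its assumptions, assigns the exponent $11.09$ to every
agent. We will see that this value is correct for the hub, while the
exponent of each leaf is $0.388$.

The reason is that a fresh sample enters the belief of a nearby agent
with a weight much larger than its long-run weight. When all
exponential moments are finite, these few large weights cost only a
constant factor. Otherwise, a single atypical sample can outweigh the
evidence of the entire network.

The condition on the LMGF is shared by the closest earlier works. Hu
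{\em et al.}~\cite{Hu} keep it when extending the ASL exponent to
mismatched models and optimizing the Perron eigenvector. Matta {\em et
al.}~\cite{TIT16,TSIPN16} use it to obtain exponents and exact
asymptotics for binary adaptive detection, the latter for independent,
identically distributed, non-lattice statistics. It also underlies the
recent exact asymptotics for non-adaptive decisions of Carpentiero
{\em et al.}~\cite{Carp}. Topology-dependent exponents are known for
{\em random} networks~\cite{Bajovic}, where they are caused by slow
mixing; here the network is fixed.

Our contributions are: $i)$ the error exponent of each agent, with
neither independence nor conditions on the LMGF
(Theorem~\ref{th:LD}), and its consequences for cooperation
(Corollaries~\ref{cor:univ} and~\ref{cor:deg}); $ii)$ exact
asymptotics on the two sides of the new threshold
(Theorem~\ref{th:exact}); $iii)$ the exact transient exponent
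(Theorem~\ref{th:trans}); and $iv)$ a smoothed strategy that removes
the loss (Theorem~\ref{th:smooth}).

Several ideas are borrowed. That a few outlying weights can change a
rate function was discovered for Gaussian quadratic forms~\cite{BGR}
and developed for weighted empirical means by Ma\"ida, Najim, and
P\'ech\'e~\cite{MNP}, under large deviations assumptions on a single
summand. Tilting and truncation come from the proof of Cram\'er's
theorem~\cite{DZ}. Theorem~\ref{th:exact} follows the scheme of Bahadur
and Rao~\cite{BR}, with a Fourier device from~\cite[Ch.~10]{Breiman}
and an argument in the style of Breiman's lemma~\cite{Breiman65}. When
the joint LMGF is finite everywhere, allowing dependence across agents
is a routine step, for which we claim no novelty.

\section{Background and Problem Formulation}
The set of hypotheses $\Theta$ is finite, and $\theta_0$ denotes the
true one. Agent $k\in\{1,\ldots,N\}$ observes $\bm{\xi}_{k,i}\sim
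L_k(\cdot|\theta_0)$ at time $i$. The collections
$(\bm{\xi}_{1,i},\ldots,\bm{\xi}_{N,i})$ are i.i.d.\ over time, and
their joint law is arbitrary unless stated otherwise. With step-size
$0<\delta<1$, the ASL strategy of~\cite{ASL} is
\begin{align}
\bm{\psi}_{k,i}(\theta)&\propto
\bm{\mu}^{1-\delta}_{k,i-1}(\theta)\,L_k^{\delta}(\bm{\xi}_{k,i}|\theta),
\label{eq:adapt}\\
\bm{\mu}_{k,i}(\theta)&\propto
\textstyle\prod_{\ell=1}^N\bm{\psi}^{a_{\ell k}}_{\ell,i}(\theta).
\label{eq:combine}
\end{align}
The matrix $A=[a_{\ell k}]$ is left-stochastic and primitive, and
$a_{\ell k}=0$ when $\ell$ is outside the neighborhood $\mathcal{N}_k$.
We denote by $v$ its Perron eigenvector, with $Av=v$ and positive
entries adding up to one, and by $v_{\min}$ the smallest entry. There
are $\kappa>0$ and $0<\beta<1$ such that~\cite[Th.~8.5.1]{HJ}
\begin{equation}
\big|[A^m]_{\ell k}-v_\ell\big|\le\kappa\beta^m .
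\label{eq:mix}
\end{equation}
The three basic assumptions of~\cite{ASL} are in force throughout.

\begin{assumption}[{\bf Finite divergences}]\label{as:KL}
At each agent, the Kullback-Leibler (KL) divergence is finite for every
ordered pair of hypotheses.
\end{assumption}
\begin{assumption}[{\bf Initial beliefs}]
The vectors $\mu_{k,0}$ are deterministic, strictly positive, and
independent of $\delta$.
\end{assumption}
\begin{assumption}[{\bf Global identifiability}]
Each $\theta\ne\theta_0$ has positive KL divergence from $\theta_0$ at
some agent.
\end{assumption}

\section{Statistical Descriptors of the Performance}
\subsection{Error Probabilities}
Fix an agent $k$ and a hypothesis $\theta\neq\theta_0$. We drop
$\theta$ from the notation when no confusion can arise. Let
$\by_i\in\mathbb{R}^N$ have entries
\[
\by_{\ell,i}(\theta)=\log\frac{L_\ell(\bm{\xi}_{\ell,i}|\theta)}
{L_\ell(\bm{\xi}_{\ell,i}|\theta_0)},
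\]
and let $\by$, with entries $\by^{(\ell)}$, be a generic copy. The sign
is opposite to that of~\cite{ASL}, so large values are misleading. By
Assumption~\ref{as:KL}, $\by$ is integrable and $\E e^{\by^{(\ell)}}=1$.
By identifiability, $\mnet\triangleq-\E[v\T\by]>0$.

Let $e_k$ be the $k$-th basis vector, and set
\[
q=1-\delta,\qquad w_m=A^{m+1}e_k\quad(m\ge0).
\]
If $\lambda_0$ collects the initial values
$\log[\mu_{\ell,0}(\theta_0)/\mu_{\ell,0}(\theta)]$, iterating
\eqref{eq:adapt}--\eqref{eq:combine} gives
\begin{equation}
\log\frac{\bm{\mu}_{k,i}(\theta_0)}{\bm{\mu}_{k,i}(\theta)}
=z_{\delta,i}-\delta\sum_{m=0}^{i-1}q^m w_m\T\by_{i-m},
\label{eq:unroll}
\end{equation}
where $z_{\delta,i}=q^i(A^ie_k)\T\lambda_0$. Reversing time, jointly
for all $\theta$, the sum has the law of
\[
\bS_i=\sum_{m=0}^{i-1}q^mw_m\T\by_m ,
\]
with $\by_0,\by_1,\ldots$ i.i.d. The pairwise and total error
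probabilities are therefore
\begin{align*}
p_{k,i}(\theta)&=\P[\delta\bS_i(\theta)\ge z_{\delta,i}(\theta)],\\
p_{k,i}&=\P[\exists\,\theta\ne\theta_0:
\delta\bS_i(\theta)\ge z_{\delta,i}(\theta)].
\end{align*}
The series $\bS_\infty$ converges almost surely and in mean. As
in~\cite{ASL}, the steady-state probabilities $p_k(\theta)$ and $p_k$
are given by the same expressions with $i=\infty$ and
$z_{\delta,\infty}=0$.

\subsection{Tail Indices}
For $w\in\mathbb{R}^N_+$, define the joint LMGF and the {\em tail index}
\[
\Lambda(w)=\log\E e^{w\T\by},\quad
b(w)=\sup\{t\ge0:\Lambda(tw)<\infty\}.
\]
By Markov's inequality and integration of the tail,
\begin{equation}
b(w)=\liminf_{u\to\infty}-u^{-1}\log\P[w\T\by>u].
\label{eq:tail}
\end{equation}
We say that $w\T\by$ has a {\em regular tail} if this is a limit. The
central quantity of this work is the {\em threshold}
\begin{equation}
\tau_k(\theta)=\inf_{m\ge0}b(w_m).
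\label{eq:tau}
\end{equation}
It satisfies $1\le\tau_k\le b(v)$ (Lemma~\ref{lem:index}). For
independent agents, with $b_\ell=b(e_\ell)$, we have
$b(w)=\min_\ell b_\ell/w^{(\ell)}$, and hence
\begin{equation}
\tau_k=\min_\ell\frac{b_\ell}{\sup_{m\ge1}[A^m]_{\ell k}}.
\label{eq:tauind}
\end{equation}
In this case, regular tails of the individual entries imply a regular
tail of $w\T\by$, as is seen by making only the entry with the smallest
$b_\ell/w^{(\ell)}$ large.

For $0\le t<b(v)$, let
\[
\Psi(t)=\Lambda(tv),\qquad \phi(t)=\int_0^t\frac{\Psi(u)}{u}\,du,
\]
with $\phi(b(v))$ understood as a limit. The convex function $\Psi$
starts from zero with slope $-\mnet$. Thus $\phi$ decreases strictly up
to
\[
\ts=\sup\{0<t<b(v):\Psi(t)<0\}
\]
and increases afterward.

\section{Small-$\delta$ Analysis}
\subsection{Error Exponents}
Define, with values in $(0,\infty]$,
\begin{equation}
\Phi_k(\theta)=-\phi\big(\min\{\ts,\tau_k\}\big),\quad
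\Phi^{\cen}(\theta)=-\phi(\ts).
\label{eq:Phi}
\end{equation}
The second quantity is the value of the first for the fully connected
matrix $A=v\mathbf{1}\T$. We call it the {\em centralized} exponent.

\begin{theorem}[{\bf Error exponents}]\label{th:LD}
For every agent $k$ and every $\theta\neq\theta_0$,
\begin{align}
\limsup_{\delta\to0}\delta\log p_k(\theta)&=-\Phi_k(\theta),
\label{eq:limsup}\\
\liminf_{\delta\to0}\delta\log p_k(\theta)&\ge-\Phi^{\cen}(\theta).
\label{eq:liminf}
\end{align}
If $\Phi_k(\theta)=\Phi^{\cen}(\theta)$, then \eqref{eq:limsup} is a
limit. Otherwise, the infimum in \eqref{eq:tau} is attained, and
\eqref{eq:limsup} is a limit provided that $w_m\T\by$ has a regular
tail for some minimizing $m$. Finally,
\begin{equation}
\limsup_{\delta\to0}\delta\log p_k=-\min_{\theta\ne\theta_0}\Phi_k(\theta),
\label{eq:total}
\end{equation}
and this is a limit if \eqref{eq:limsup} is a limit for some minimizing
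$\theta$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:LD}.\end{IEEEproof}

When all exponential moments are finite, $\tau_k=\infty$ and we recover
\cite[Th.~4]{ASL}. In general, {\em agent $k$ attains the centralized
exponent against $\theta$ if, and only if, $\tau_k\ge\ts$}. The limit
superior in \eqref{eq:limsup} cannot be replaced by a limit for all
models, as Sec.~\ref{sec:ex} shows.

The proofs of Theorems~\ref{th:LD}--\ref{th:trans} use only
integrability of $\by$ and the inequalities $b_\ell>0$ and $\mnet>0$.
Under these conditions, the theorems also hold for the mismatched
models of~\cite{Hu}.

\subsection{The Limits of Cooperation}
Let $\phi_\ell(t)=\int_0^t\Lambda(ue_\ell)\,du/u$. The exponent of
agent $\ell$ working alone is $\Phi^{\nc}_\ell=-\phi_\ell(1)$.

\begin{corollary}[{\bf When all agents perform alike}]\label{cor:univ}
\mbox{}
\begin{itemize}
\item[i)] Under any dependence,
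$\Phi_k\ge\sum_\ell v_\ell\Phi^{\nc}_\ell>0$.
\item[ii)] For independent agents,
$\Phi^{\cen}\le\sum_\ell\Phi_\ell^{\nc}$, with equality if $A$ is
doubly stochastic.
\item[iii)] A matrix $A$ yields $\Phi_k=\Phi^{\cen}$ for all agents and
all models with independent agents if, and only if, $A=v\mathbf{1}\T$.
\end{itemize}
\end{corollary}

Part $ii)$ is known for finite LMGFs~\cite{Hu} and is included for
later use. By part $iii)$, the common exponent of~\cite{ASL} extends to
all models only when one combination step already produces exact
consensus.

\begin{corollary}[{\bf Effective number of agents}]\label{cor:deg}
Let the agents be independent with identical models, and let $A$ be
doubly stochastic. With
\[
n_k=\min\Big\{N,\ \frac{b_1}{\max_\ell a_{\ell k}}\Big\}
\le b_1|\mathcal{N}_k|,
\]
we have $\Phi_k=-N\phi_1(n_k/N)$, and
\[
n_k\,\Phi_1^{\nc}\le\Phi_k\le n_k\,\mnet .
\]
\end{corollary}
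\begin{IEEEproof}For both corollaries, see
Appendix~\ref{app:cor}.\end{IEEEproof}

Here $\mnet$ is the KL divergence of a single agent. Hence, if
$b_1<\infty$, the exponent stays bounded as $N\to\infty$ on any family
of bounded-degree graphs, however fast they mix. The full $N$-fold gain
requires at least $N/b_1$ neighbors.

\subsection{Exact Asymptotics}
We write $\sim$ when the ratio of the two sides tends to one as
$\delta\to0$.

\begin{theorem}[{\bf Exact asymptotics}]\label{th:exact}
Fix $k$ and $\theta\ne\theta_0$, and write $\tau=\tau_k(\theta)$ and
$\Phi=\Phi_k(\theta)$.

\noindent i) If $\ts<\tau$, then
\begin{equation}
p_k(\theta)\sim\sqrt{\frac{\delta}{2\pi\ts\Psi'(\ts)}}\;
e^{-\Phi/\delta+\Phi/2}\prod_{m=0}^\infty e^{\Lambda(\ts w_m)} .
\label{eq:exact1}
\end{equation}
ii) Let $\tau<\ts$, and let the infimum in \eqref{eq:tau} be attained
at a single index $\ms$. If $\rho(u)=e^{\tau u}\P[w_{\ms}\T\by\ge u]$
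is regularly varying at infinity, then
\begin{multline}
p_k(\theta)\sim\rho\Big(\frac{|\Psi(\tau)|}{\tau\delta}\Big)\,
e^{-\Phi/\delta+\Phi/2+(\ms-1/2)\Psi(\tau)}\\
\times\prod_{m\ne\ms}e^{\Lambda(\tau w_m)-\Psi(\tau)} .
\label{eq:exact2}
\end{multline}
Both products converge to positive numbers.

\noindent iii) Let $\Theta_k$ be the set of minimizers of
$\Phi_k(\theta)$. Then $p_k\sim\sum_{\theta\in\Theta_k}p_k(\theta)$ in
either of the following cases: $\Theta_k$ has one element, which falls
under i) or ii); or all its elements fall under i), and no two of the
variables $\ts(\theta)\,v\T\by(\theta)$, $\theta\in\Theta_k$, are
almost surely equal.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:exact}.\end{IEEEproof}

Part $i)$ extends \cite[Th.~3]{TSIPN16} to heterogeneous and dependent
agents, to LMGFs with a bounded domain, and to lattice data, and it
gives the limiting constant explicitly. Lattice data need no correction
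because the discount factors $q^m$ spread the summands over many
incompatible lattices. In part $ii)$, the factor $\sqrt{\delta}$
produced by many small contributions is replaced by a factor that
describes the tail of one sample.

\section{Transient Analysis}
We now let $i=i(\delta)$, with $\delta\,i(\delta)\to s\in(0,\infty]$.
Set $c=e^{-s}$, $\lave=v\T\lambda_0$, and
\begin{equation}
\Phi_k(s;\theta)=\sup_{0\le t<\tau_k}
\big[c\,t\,\lave+\phi(ct)-\phi(t)\big].
\label{eq:Phis}
\end{equation}
Let $\Phi^{\cen}(s;\theta)$ be the same supremum over $0\le t<b(v)$.
For $s=\infty$, these quantities reduce to \eqref{eq:Phi}.

\begin{theorem}[{\bf Transient exponent}]\label{th:trans}
If $s<\infty$, assume that for each $\theta\ne\theta_0$
\begin{equation}
\lave(\theta)\ne(e^s-1)\esssup v\T\by(\theta).
\label{eq:except}
\end{equation}
Then all claims of Theorem~\ref{th:LD} hold for
$p_{k,i(\delta)}(\theta)$ and $p_{k,i(\delta)}$, with exponents
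$\Phi_k(s;\theta)$ and $\Phi^{\cen}(s;\theta)$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:LD}.\end{IEEEproof}

Condition \eqref{eq:except} says that the initial bias does not exactly
offset the worst possible data. For independent agents the essential
supremum is positive, so the condition excludes at most one $s$ for
each $\theta$, and none if $\lave\le0$.

On this time scale, \cite[Th.~5]{ASL} gives the lower bound
$\Phi^{\cen}-c\,\ts(\mnet-\lave)$ on the exponent. That bound results
from freezing $t=\ts$ in \eqref{eq:Phis} and using
$\phi(ct)\ge-ct\,\mnet$. Theorem~\ref{th:trans} gives the exact value.
For instance, the concave function in \eqref{eq:Phis} has slope
$c\lave+(1-c)\mnet$ at the origin. After a wrong start ($\lave<0$), the
exponent is therefore positive precisely when
$s>\log(1+|\lave|/\mnet)$.

\section{A Smoothed ASL Strategy}
The loss $\Phi_k<\Phi^{\cen}$ arises because new data receive too much
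weight before the network has spread them. This suggests releasing them
gradually. Fix $0<\gamma<1$, and replace \eqref{eq:adapt} by
\begin{align}
\bm{\zeta}_{k,i}(\theta)&\propto
\bm{\zeta}_{k,i-1}^{(1-\gamma)(1-\delta)}(\theta)\,
L_k^{\gamma}(\bm{\xi}_{k,i}|\theta),\label{eq:sm1}\\
\bm{\psi}_{k,i}(\theta)&\propto
\bm{\mu}_{k,i-1}^{1-\delta}(\theta)\,\bm{\zeta}_{k,i}^{\delta}(\theta).
\label{eq:sm2}
\end{align}
The probability vector $\bm{\zeta}_{k,i}$ is private and starts from
any fixed positive value. The combination step, and hence the
communication cost, is unchanged. Define
\[
\eta_j=1-\min_{\ell,k}\frac{[A^j]_{\ell k}}{v_\ell},\qquad
\varepsilon(\gamma)=\gamma\sum_{j=1}^\infty\frac{\eta_j}{(1-\gamma)^j}.
\]
By \eqref{eq:mix}, for $\gamma<1-\beta$ we have
\[
\varepsilon(\gamma)\le\frac{\kappa\beta\gamma}{v_{\min}(1-\beta-\gamma)},
\]
which vanishes as $\gamma\to0$.

\begin{theorem}[{\bf Recovery of the centralized exponent}]
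\label{th:smooth}
Theorems~\ref{th:LD}--\ref{th:trans} hold for the smoothed strategy,
with $w_m$ replaced by
\[
\widetilde w_m=\gamma\sum_{j=0}^m(1-\gamma)^{m-j}A^{j+1}e_k .
\]
The corresponding threshold $\widetilde\tau_k$ has the following
properties.
\begin{itemize}
\item[i)] If the agents are independent and
$\varepsilon(\gamma)\le v_{\min}$, then $\widetilde\tau_k=b(v)$. Hence,
for all $k$, $\theta$, and $s$ as in Theorem~\ref{th:trans},
\[
\lim_{\delta\to0}\delta\log p_{k,i(\delta)}(\theta)=-\Phi^{\cen}(s;\theta).
\]
\item[ii)] Under any dependence,
$\widetilde\tau_k\ge\min\{b(v),1/\varepsilon(\gamma)\}$. Hence, the
steady-state exponent equals $\Phi^{\cen}(\theta)$ whenever
$\varepsilon(\gamma)\le1/\ts$, and the exponent at any $s$ tends to
$\Phi^{\cen}(s;\theta)$ as $\gamma\to0$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:smooth}.\end{IEEEproof}

In part $i)$, the choice of $\gamma$ depends on $A$ alone, and not on
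$\delta$ or on the likelihoods. The entire transient exponent is the
centralized one, so smoothing does not slow adaptation on the scale
$1/\delta$. If $A$ is also doubly stochastic, every agent achieves
$\sum_\ell\Phi_\ell^{\nc}$ in steady state. By
Corollary~\ref{cor:univ}, no combination matrix gives ASL a larger
exponent.

\section{Illustrative Examples}\label{sec:ex}
{\em -- Exponential observations}. Let the agents be independent, with
densities on $\xi>0$ given by $L_k(\xi|\theta_0)=e^{-\xi}$ and
$L_k(\xi|\theta)=\frac12e^{-\xi/2}$. Then
$\by^{(\ell)}=\bm{\xi}_\ell/2-\log2$ has a regular tail, $b_1=2$, and
$\phi_1(u)=-u\log2+\mathrm{Li}_2(u/2)$, where $\mathrm{Li}_2$ is the
dilogarithm. Corollary~\ref{cor:deg} gives
\[
\Phi_k=n_k\log2-N\,\mathrm{Li}_2\big(n_k/(2N)\big).
\]
On a ring with weights $1/3$, we have $n_k=\min\{N,6\}$. On a star with
weight $1/N$ on each edge and the remaining weight on the self-loops,
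$n_k=N$ at the hub and $n_k=2N/(N-1)$ at a leaf, for $N\ge3$.
Table~\ref{tab} evaluates the formula. Under
Theorem~\ref{th:smooth}-$i)$, smoothing raises every entry to the value
in the first row. Gaussian variance testing behaves similarly: if the
true variance is $1$ and the alternative is $\sigma^2>1$, then
$b_1=\sigma^2/(\sigma^2-1)$.

\begin{table}[t]
\caption{Steady-state exponents of ASL for exponential observations.}
\label{tab}\centering
\begin{tabular}{|l|c|c|c|}\hline
& $N=10$ & $N=100$ & $N=1000$\\ \hline
Centralized; hub of the star & 1.109 & 11.09 & 110.9\\
Any agent of the ring & 0.898 & 1.136 & 1.157\\
Leaf of the star & 0.397 & 0.388 & 0.386\\ \hline
\end{tabular}
\end{table}

{\em -- An irregular tail}. Let independent agents have
$\by^{(\ell)}=u_j\triangleq j!$ with probability
$\frac12u_j^{-2}e^{-u_j}$ for $j\ge1$. Place the remaining mass at the
negative point that makes $\E e^{\by^{(\ell)}}=1$. This is the law of a
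log-likelihood ratio with finite KL divergences and $b_1=1$. On the
ring with $N\ge4$, we have $\tau_k=3<N=\ts$, so $\Phi_k<\Phi^{\cen}$.

Take $\delta_j=(u_ju_{j+1})^{-1/2}$ and fix $M$. The first $M$ terms of
$\bS_\infty$ add up to at most $Mu_j=o(1/\delta_j)$, except with
probability $O(e^{-u_{j+1}})$, where $\delta_ju_{j+1}\to\infty$. The
other terms have threshold $\inf_{m\ge M}b(w_m)$, which tends to $b(v)$
as $M\to\infty$. The Chernoff bound of Appendix~\ref{app:LD}, together
with \eqref{eq:liminf}, then gives
$\delta_j\log p_k(\theta)\to-\Phi^{\cen}$. Thus \eqref{eq:liminf} is an
equality here, and the limit does not exist.

\section{Concluding Remarks}
The ASL error probability decays exponentially for every model with
finite KL divergences and global identifiability. Whether an agent
attains the centralized exponent is decided by comparing $\ts$ with the
threshold $\tau_k$. The threshold makes local connectivity matter at
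the exponential order, and a private smoothing step removes this
effect.

Some boundary cases remain open. Theorem~\ref{th:exact} does not give
the prefactor when $\ts=\tau_k$, when several indices attain an active
threshold, or for the ties between hypotheses excluded in part $iii)$.
Theorem~\ref{th:trans} does not cover equality in \eqref{eq:except}.

\appendices
\section{Auxiliary Results}\label{app:aux}
We use a setting that also covers truncated data and modified weights.

\smallskip\noindent
{\bf (H)} The vectors $\by_m$ are i.i.d.\ and integrable, with
$b(e_\ell)>0$ for all $\ell$. The weights $w_m\in\mathbb{R}^N_+$
satisfy $\|w_m-v\|_1\le C\beta_0^m$ for some $0<\beta_0<1$.

\smallskip\noindent
The symbol $C$ denotes finite constants that do not depend on $\delta$
or $m$. We write $\tau=\inf_mb(w_m)$, $K_i(t)=\log\E e^{t\bS_i}$, and
$h=-\log q$, so that $1/h=1/\delta-1/2+O(\delta)$. The index
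$i=i(\delta)$, possibly infinite, satisfies $\delta i\to s$, and hence
$q^i\to c$. Let
\begin{equation}
F(t)=\phi(t)-\phi(ct)=\int_c^1\frac{\Psi(tx)}{x}\,dx,
\label{eq:F}
\end{equation}
and $z_+=(1-c)\esssup v\T\by$. The function $F$ is convex. Its
derivative $F'(t)=\int_c^1\Psi'(tx)\,dx$ is continuous on $(0,b(v))$,
bounded near zero, and at most $z_+$.

\begin{lemma}[{\bf Tail index}]\label{lem:index}
Under (H), the function $g=1/b$ is finite, positively homogeneous, and
subadditive on $\mathbb{R}^N_+$. It is continuous at vectors with
positive entries. Moreover, $0<\tau\le b(v)$, and the infimum defining
$\tau$ is attained if $\tau<b(v)$. Under Assumption~\ref{as:KL},
$g(w)\le\|w\|_1$.
\end{lemma}
\begin{IEEEproof}
Homogeneity is clear. If $0<t<b(w)$ and $0<t'<b(w')$, then
$\frac{tt'}{t+t'}(w+w')$ is a convex combination of $tw$ and $t'w'$.
Convexity of $\Lambda$ gives $g(w+w')\le1/t+1/t'$, which proves
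subadditivity. Thus $g(w)\le\|w\|_1\max_\ell g(e_\ell)<\infty$, and
$\tau>0$. A finite convex function is continuous in the interior of its
domain. In particular, $b(w_m)\to b(v)$, which proves the other claims
on $\tau$. Finally, $\E e^{\by^{(\ell)}}=1$ implies $g(e_\ell)\le1$.
\end{IEEEproof}

\begin{lemma}[{\bf Expansion of the LMGF}]\label{lem:K}
Assume (H) and let $0<t_1<\tau$. The series
$D(t)=\sum_{m\ge0}[\Lambda(tw_m)-\Psi(t)]$ converges absolutely to a
continuous function on $[0,t_1]$. Uniformly on this interval, as
$\delta\to0$,
\begin{align}
K_\infty(t)&=\phi(t)/h+\Psi(t)/2+D(t)+o(1),\label{eq:Kinf}\\
\delta K_i(t)&=F(t)+o(1).\label{eq:Ki}
\end{align}
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:index}, there is a closed ball $B$ centered at $v$
such that $t_1B$ lies in the interior of $\{\Lambda<\infty\}$. Hence
$\E[\|\by\|e^{t_1w\T\by}]$ is bounded on $B$. For $u\in[0,t_1]$ and
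$w\in B$, we have $e^{uw\T\by}\le1+e^{t_1w\T\by}$, while
$\E e^{uw\T\by}$ is bounded away from zero by Jensen's inequality. It
follows that $\Psi'$ is bounded on $(0,t_1]$, and that
$w\mapsto\Lambda(uw)$ is Lipschitz on $B$, uniformly in $u$. Only
finitely many $w_m$ lie outside $B$, and each map
$u\mapsto\Lambda(uw_m)$ is continuous on $[0,t_1]$. Therefore
\begin{equation}
|\Lambda(uw_m)-\Psi(u)|\le C\beta_0^m,\quad|\Psi(u)|\le Cu
\label{eq:dom}
\end{equation}
for $0\le u\le t_1$. This proves the claim on $D$. Dominated
convergence also gives, uniformly in $t$,
\begin{equation}
\sum_{m\ge0}[\Lambda(tq^mw_m)-\Psi(tq^m)]\to D(t).
\label{eq:Dconv}
\end{equation}

For finite $i$, independence gives
$K_i(t)=\sum_{m<i}\Lambda(tq^mw_m)$. For fixed $\delta$, the bound
\eqref{eq:dom} with a slightly larger $t_1$ shows that the variables
$e^{t\bS_i}$ are uniformly integrable. The identity thus holds for
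$i=\infty$ as well.

Let $f(r)=\Psi(te^{-r})$, so that $\int_0^\infty f=\phi(t)$. With
$\{\cdot\}$ denoting the fractional part, Euler's summation formula
reads
\[
\sum_{m\ge0}f(hm)-\frac{\phi(t)}{h}-\frac{\Psi(t)}{2}
=\int_0^\infty\!\big(\{r/h\}-\tfrac12\big)f'(r)\,dr .
\]
Here $f'(r)=-u\Psi'(u)$ with $u=te^{-r}$. Since $\Psi'$ is monotone and
bounded, $f'$ vanishes at infinity and has total variation bounded
uniformly in $t$. The sawtooth factor has a primitive that vanishes at
zero and is bounded by $h/8$. Integration by parts shows that the
right-hand side is $O(h)$, uniformly in $t\in[0,t_1]$. With
\eqref{eq:Dconv}, this proves \eqref{eq:Kinf}. Applying the same
estimate at $t$ and at $tq^i$, subtracting, and using \eqref{eq:dom}
gives $K_i(t)=[\phi(t)-\phi(tq^i)]/h+O(1)$. This proves \eqref{eq:Ki}.
\end{IEEEproof}

\begin{lemma}[{\bf Tilting}]\label{lem:tilt}
Assume (H), let $t_\delta\to t\in(0,\tau)$, and define
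$d\Q=e^{t_\delta\bS_i-K_i(t_\delta)}d\P$. For each $\epsilon>0$,
\begin{equation}
\limsup_{\delta\to0}\delta\log\Q[|\delta\bS_i-F'(t)|>\epsilon]<0 .
\label{eq:conc}
\end{equation}
Moreover, for each $z<F'(t)$,
\begin{equation}
\liminf_{\delta\to0}\delta\log\P[\delta\bS_i>z]\ge F(t)-tF'(t).
\label{eq:tiltLB}
\end{equation}
\end{lemma}
\begin{IEEEproof}
For small $r>0$, Chernoff's bound and \eqref{eq:Ki} bound the limit
superior of $\delta\log\Q[\delta\bS_i>F'(t)+\epsilon]$ by
$F(t+r)-F(t)-r(F'(t)+\epsilon)<0$. The lower tail is handled in the
same way, which proves \eqref{eq:conc}. Now take $t_\delta=t$ and
$\epsilon<F'(t)-z$. Then $\P[\delta\bS_i>z]$ is at least
\[
e^{K_i(t)-t(F'(t)+\epsilon)/\delta}\,
\Q[|\delta\bS_i-F'(t)|\le\epsilon].
\]
Let $\delta\to0$ and then $\epsilon\to0$.
\end{IEEEproof}

\begin{lemma}[{\bf Lower bound}]\label{lem:LB}
Assume (H) and let $I(z)=\sup_{0\le t<b(v)}[tz-F(t)]$. For $z<z_+$, the
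function $I$ is finite and continuous, and
\[
\liminf_{\delta\to0}\delta\log\P[\delta\bS_i>z]\ge-I(z).
\]
\end{lemma}
\begin{IEEEproof}
For $R=1,2,\ldots$, replace each entry of $\by_m$ by its minimum with
$R$, and mark the resulting objects by a superscript $R$. The truncated
data satisfy (H) with infinite tail indices. Since the weights are
nonnegative, $\bS_i\ge\bS_i^R$.

The ratio $\Psi^R(u)/u$ increases to $\esssup v\T\by^R$ as
$u\to\infty$. By \eqref{eq:F}, $F^R(t)/t\to z_+^R$. Also
$z_+^R\uparrow z_+$, so we can fix $R_0$ with $z_+^{R_0}>z$. For
$R\ge R_0$, put $G_R(t)=F^R(t)-tz$. Then $G_R(0)=0$, and
$G_R(t)\ge G_{R_0}(t)\to\infty$ as $t\to\infty$. The largest minimizer
$t_R$ of $G_R$ on $[0,\infty)$ therefore lies in a compact set that
does not depend on $R$.

For $t>t_R$ we have $(F^R)'(t)>z$, so \eqref{eq:tiltLB} applies to
$\bS_i^R$. As $t\downarrow t_R$, its right-hand side tends to
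$G_R(t_R)$. Indeed, $(F^R)'(t_R)=z$ if $t_R>0$, while $(F^R)'$ is
bounded near zero if $t_R=0$. Thus
\[
\liminf_{\delta\to0}\delta\log\P[\delta\bS_i>z]\ge\sup_{R\ge R_0}G_R(t_R).
\]
Let $t_R\to\bar t$ along a subsequence. For each fixed $R'\geq R_0$,
monotonicity in $R$ and continuity of $G_{R'}$ show that the supremum
is at least $G_{R'}(\bar t)$. By monotone convergence,
$F^{R'}(\bar t)$ increases to $F(\bar t)$ if $\bar t<b(v)$, to the left
limit of $F$ if $\bar t=b(v)$, and to $+\infty$ if $\bar t>b(v)$. In
every case, $\lim_{R'}G_{R'}(\bar t)\ge-I(z)$, which is the desired
bound. Finally, $I(z)\le-G_{R_0}(t_{R_0})<\infty$. Being convex, $I$ is
continuous on $(-\infty,z_+)$.
\end{IEEEproof}

\section{Proof of Theorems~\ref{th:LD} and~\ref{th:trans}}\label{app:LD}
Theorem~\ref{th:LD} is the case $i=s=\infty$. Fix $k$ and $\theta$, and
write $p=p_{k,i}(\theta)$. Condition (H) holds by \eqref{eq:mix}, and
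$z_{\delta,i}\to z_0\triangleq c\lave$. In the notation of
Appendix~\ref{app:aux}, the two exponents are
\[
\Phi\triangleq\sup_{0\le t<\tau}[tz_0-F(t)]\quad\text{and}\quad I(z_0).
\]

{\em Upper bound.} For $0\le t<\tau$, Chernoff's bound gives
$\delta\log p\le\delta K_i(t)-tz_{\delta,i}$. By \eqref{eq:Ki},
$\limsup\delta\log p\le-\Phi$.

{\em Centralized lower bound.} If $z_0<z_+$, apply Lemma~\ref{lem:LB}
at $z_0+\epsilon$ and let $\epsilon\to0$. This gives
\begin{equation}
\liminf_{\delta\to0}\delta\log p\ge-I(z_0).
\label{eq:cenLB}
\end{equation}
If $z_0>z_+$, then $b(v)=\infty$ and $F(t)\le tz_+$, so $I(z_0)=\infty$
and \eqref{eq:cenLB} is trivial. For $s<\infty$, the case $z_0=z_+$ is
excluded by \eqref{eq:except}. For $s=\infty$, it means that
$v\T\by\le0$ almost surely. Then $\Psi(u)\le\Psi(1)<0$ for $u\ge1$, and
again $I(z_0)=\infty$. Hence \eqref{eq:cenLB} always holds. If
$\Phi=I(z_0)$, the two bounds show that $\delta\log p\to-\Phi$.

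{\em One atypical sample.} Suppose that $\Phi<I(z_0)$. Then
$\tau<b(v)$, so $\tau=b(w_{\ms})$ for some $\ms$. The concave function
$tz_0-F(t)$ takes a value larger than $\Phi$ beyond $\tau$. Therefore
\[
u\triangleq z_0-F'(\tau)>0,\qquad\Phi=\tau z_0-F(\tau).
\]
Let $\widehat\bS_i$ be the sum $\bS_i$ with $w_{\ms}$ replaced by zero.
It satisfies (H) and is independent of $\bm J=w_{\ms}\T\by_{\ms}$. For
$\epsilon>0$ and small $\delta$, we have $i>\ms$,
$q^{\ms}(u+3\epsilon)\ge u+2\epsilon$, and
$z_{\delta,i}\le z_0+\epsilon$. Consequently,
\[
p\ge\P[\delta\bm J>u+3\epsilon]\;
\P[\delta\widehat\bS_i>F'(\tau)-\epsilon].
\]
By \eqref{eq:tail},
\begin{equation}
\limsup_{\delta\to0}\delta\log\P[\delta\bm J>u+3\epsilon]
=-\tau(u+3\epsilon).
\label{eq:jump}
\end{equation}
Since $F'(\tau)\le z_+$ and $I$ is nondecreasing, Lemma~\ref{lem:LB}
shows that $\delta$ times the logarithm of the second factor has limit
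inferior at least
\[
-I(F'(\tau))=F(\tau)-\tau F'(\tau).
\]
Adding the two estimates gives
$\limsup\delta\log p\ge-\Phi-3\tau\epsilon$. Letting $\epsilon\to0$
proves \eqref{eq:limsup}. If $\bm J$ has a regular tail,
\eqref{eq:jump} is a limit, and the same bound holds for the limit
inferior.

{\em Total error.} The remaining claims follow from
\[
\max_{\theta\ne\theta_0}p_{k,i}(\theta)\le p_{k,i}\le
|\Theta|\max_{\theta\ne\theta_0}p_{k,i}(\theta).
\]

\section{Proof of the Corollaries}\label{app:cor}
{\em Corollary~\ref{cor:univ}.} For an agent with positive KL
divergence, $\Lambda(ue_\ell)$ is negative on $(0,1)$, zero at $u=1$,
and positive afterward. For any other agent it vanishes identically. By
convexity, $\Psi(u)\le\sum_\ell v_\ell\Lambda(ue_\ell)<0$ on $(0,1)$.
Since also $\tau_k\ge1$, we get
$\Phi_k\ge-\phi(1)\ge\sum_\ell v_\ell\Phi_\ell^{\nc}>0$. This is part
$i)$.

Under independence, $\phi(t)=\sum_\ell\phi_\ell(v_\ell t)$, and each
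$\phi_\ell$ is minimized at $1$. If $v_\ell=1/N$ for all $\ell$, these
minima are all attained at $\ts=N$. This is part $ii)$.

If $A=v\mathbf{1}\T$, then $\tau_k=b(v)\ge\ts$. Otherwise,
$a_{\ell k}>v_\ell$ for some $\ell$ and $k$, because $v$ and the
columns of $A$ have unit sum. Take two hypotheses and let only agent
$\ell$ be informative, with densities $e^{-\xi}$ under $\theta_0$ and
$re^{-r\xi}$ under $\theta$, where $0<r<1$. Then $b_\ell=1/(1-r)$ and
$\ts=1/v_\ell$. For small $r$, we have
$\tau_k\le b_\ell/a_{\ell k}<\ts$, so $\Phi_k<\Phi^{\cen}$. This is
part $iii)$.

{\em Corollary~\ref{cor:deg}.} The rows of $A$ add up to one, so
$\|A^me_k\|_\infty$ is nonincreasing in $m$. By \eqref{eq:tauind},
$\tau_k=b_1/\max_\ell a_{\ell k}$, where
$\max_\ell a_{\ell k}\ge1/|\mathcal{N}_k|$. Moreover, $\ts=N$ and
$\phi(t)=N\phi_1(t/N)$, which gives the formula for $\Phi_k$. The
function $-\phi_1$ is concave and vanishes at zero with slope $\mnet$.
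Hence $u\Phi_1^{\nc}\le-\phi_1(u)\le u\,\mnet$ on $[0,1]$, and it
suffices to take $u=n_k/N$.

\section{Proof of Theorem~\ref{th:exact}}\label{app:exact}
Here $i=\infty$, so we omit this index, and $F=\phi$.

{\bf Part i).} Put $t=\ts$. Since $t<b(v)$, we have $\Psi(t)=0$,
$\phi'(t)=0$, and $\sigma^2\triangleq t^2\phi''(t)=t\Psi'(t)>0$. Let
$\bm T=t\bS$ and $d\Q=e^{\bm T-K(t)}d\P$. Then
\[
p_k(\theta)=e^{K(t)}\,\E_\Q[e^{-\bm T};\bm T\ge0].
\]
By \eqref{eq:Kinf},
$K(t)=-\Phi/\delta+\Phi/2+\sum_m\Lambda(tw_m)+o(1)$. It remains to
prove that
\begin{equation}
\E_\Q[e^{-\bm T};\bm T\ge0]\sim\sqrt{\delta/(2\pi\sigma^2)}.
\label{eq:goal}
\end{equation}

{\em Step 1: Gaussian limit.} For real $x$, \eqref{eq:Kinf} gives
\[
\log\E_\Q e^{x\sqrt\delta\,\bm T}
=\frac{\phi(t+xt\sqrt\delta)-\phi(t)}{h}+o(1)\to\frac{\sigma^2x^2}{2}.
\]
Convergence of moment generating functions implies weak convergence.
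With $j=\sqrt{-1}$, the characteristic function
$\chi(\omega)=\E_\Q e^{j\omega\bm T}$ thus satisfies
$\chi(\sqrt\delta\,\omega)\to e^{-\sigma^2\omega^2/2}$.

{\em Step 2: Decay of $\chi$.} We claim that, for each $\Omega>0$,
there is $c_0>0$ such that for small $\delta$
\begin{equation}
|\chi(\omega)|\le e^{-c_0\omega^2/\delta},\qquad|\omega|\le\Omega.
\label{eq:decay}
\end{equation}
The variable $v\T\by$ is not constant, because its mean is negative and
$\Psi(t)=0$. For independent copies $\by$ and $\by'$, there are
therefore $r,R>0$ such that
\[
\mathcal B=\{\|\by\|_\infty,\|\by'\|_\infty\le R,\ v\T(\by-\by')\ge2r\}
\]
has positive probability. For large $m$, we have
$r\le w_m\T(\by-\by')\le4R$ on $\mathcal B$. Choose $0<\alpha<t/4$ with
$8\alpha R\Omega\le1$, and let
$\mathcal M=\{m:\alpha\le tq^m\le2\alpha\}$. As $\delta\to0$, we have
$\delta|\mathcal M|\to\log2$ and $\min\mathcal M\to\infty$.

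Under $\Q$, the vectors $\by_m$ are independent, with densities
$\exp\{tq^mw_m\T y-\Lambda(tq^mw_m)\}$ relative to their original law.
By \eqref{eq:dom}, these densities are bounded below on
$\{\|y\|_\infty\le R\}$, uniformly in $m$ and $\delta$. Two independent
copies of the $m$-th tilted vector hence fall in $\mathcal B$ with
probability at least some $c_1>0$. For $m\in\mathcal M$, the difference
$\bm\Delta=tq^mw_m\T(\by-\by')$ lies in $[\alpha r,1/\Omega]$ on
$\mathcal B$. Let $\chi_m$ be the characteristic function of the $m$-th
summand of $\bm T$ under $\Q$. Since $1-\cos x\ge x^2/3$ for
$|x|\le1$,
\[
1-|\chi_m(\omega)|^2=\E_\Q[1-\cos(\omega\bm\Delta)]
\ge c_1(\alpha r\omega)^2/3 .
\]
Multiplying over $m\in\mathcal M$ proves \eqref{eq:decay}.

{\em Step 3: Local limit.} Let $\nu_\delta$ be
$\sigma\sqrt{2\pi/\delta}$ times the law of $\bm T$ under $\Q$.
Consider an integrable function
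$f(x)=\int\hat f(\omega)e^{j\omega x}d\omega$, with $\hat f$ continuous
and compactly supported. Steps 1 and 2 and dominated convergence give
\begin{align*}
\int f\,d\nu_\delta&=\sigma\sqrt{2\pi}\int\hat f(\sqrt\delta\omega)
\chi(\sqrt\delta\omega)\,d\omega\\
&\to2\pi\hat f(0)=\int f\,dx .
\end{align*}
This applies to $f(x)=f_0(x)e^{j\omega_0x}$ for every real $\omega_0$,
where
\[
f_0(x)=\frac{\sin^2x}{x^2}+\frac{\cos^2x}{(x-\pi/2)^2}
\ge\frac{1}{C(1+x^2)}.
\]
By L\'evy's continuity theorem, the finite measures $f_0\,d\nu_\delta$
converge weakly to $f_0\,dx$. The function
$e^{-x}\mathbb{I}\{x\ge0\}/f_0(x)$ is bounded and is continuous except
at zero. Integrating it gives
$\int_{[0,\infty)}e^{-x}d\nu_\delta\to1$, which is \eqref{eq:goal}.

{\bf Part ii).} Define $\bm J$ and $\widehat\bS$ as in
Appendix~\ref{app:LD}, and let $\widehat K$ be the LMGF of
$\widehat\bS$. Since $\ms$ is unique and $b(w_m)\to b(v)>\tau$, the
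threshold of $\widehat\bS$ is strictly larger than $\tau$.
Lemmas~\ref{lem:K} and~\ref{lem:tilt} therefore apply to $\widehat\bS$
near $\tau$. Put $\bm U=-q^{-\ms}\widehat\bS$ and
$t_\delta=\tau e^{h\ms}$, and let $\Q$ be the tilt of $\widehat\bS$ by
$t_\delta$. The error event is $\{\bm J\ge\bm U\}$, so
\[
p_k(\theta)=\E[\rho(\bm U)e^{-\tau\bm U}]
=e^{\widehat K(t_\delta)}\,\E_\Q[\rho(\bm U)].
\]
We have $\phi(t_\delta)/h=\phi(\tau)/h+\ms\Psi(\tau)+o(1)$. The zero
weight contributes $-\Psi(\tau)$ to the series in \eqref{eq:Kinf}.
Hence
\begin{multline*}
\widehat K(t_\delta)=-\Phi/\delta+\Phi/2+(\ms-\tfrac12)\Psi(\tau)\\
+\sum_{m\ne\ms}[\Lambda(\tau w_m)-\Psi(\tau)]+o(1).
\end{multline*}
It remains to show that $\E_\Q[\rho(\bm U)]\sim\rho(u/\delta)$, where
$u=-\phi'(\tau)=|\Psi(\tau)|/\tau>0$.

Let $\mathcal G=\{|\delta\bm U-u|\le\epsilon\}$, with $0<\epsilon<u$.
By \eqref{eq:conc}, $\Q[\mathcal G^c]$ is exponentially small in
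$1/\delta$. A function that varies regularly with index $a$ satisfies
$\rho(x\ell)/\rho(\ell)\to x^a$ as $\ell\to\infty$, uniformly for $x$
in compact subsets of $(0,\infty)$, and it lies between two powers for
large arguments~\cite[Sec.~1.5]{BGT}. By the first property,
$\E_\Q[\rho(\bm U);\mathcal G]/\rho(u/\delta)$ tends to one if we let
$\delta\to0$ and then $\epsilon\to0$, with upper and lower limits in
$\delta$.

By the second property, and since $\rho(x)\le e^{\tau x}$, there is an
integer $n$ such that $\rho(x)\le C(1+|x|)^n$ on $\mathbb{R}$ and
$\rho(u/\delta)\ge\delta^n$ for small $\delta$. Also,
\eqref{eq:Kinf} gives $\E_\Q e^{\pm\delta\bm U}=O(1)$, so
$\E_\Q[\rho^2(\bm U)]=O(\delta^{-2n})$. By the Cauchy-Schwarz
inequality, $\E_\Q[\rho(\bm U);\mathcal G^c]$ is exponentially small,
and hence $o(\rho(u/\delta))$. This proves \eqref{eq:exact2}.

{\bf Part iii).} By \eqref{eq:limsup}, hypotheses outside $\Theta_k$
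contribute exponentially less than the terms in \eqref{eq:exact1} or
\eqref{eq:exact2}. This settles the case of a single minimizer. For
ties we use Bonferroni's inequality, as is done in~\cite{Carp} for the
non-adaptive problem. It suffices to show that the joint error event of
two distinct $\theta,\theta'\in\Theta_k$ has an exponent larger than
their common exponent $\Phi$.

Let $\bar\by=\frac12[\ts(\theta)\by(\theta)+\ts(\theta')\by(\theta')]$,
and mark the associated objects by a bar. The Cauchy-Schwarz inequality
gives
\[
2\bar\Lambda(w)\le\Lambda(\ts(\theta)w;\theta)+\Lambda(\ts(\theta')w;\theta').
\]
Thus $\bar\by$ satisfies (H), with threshold larger than $1$. For
$w=uv$ with $0<u\le1$, equality would force
$\ts(\theta)v\T\by(\theta)-\ts(\theta')v\T\by(\theta')$ to be almost
surely constant. The exponentials of the two variables both have mean
one, so the constant would be zero, contrary to the assumption.
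Dividing the strict inequality by $u$ and integrating yields
$\bar\phi(1)<-\Phi$. The joint error event implies $\bar\bS\ge0$. By
\eqref{eq:Ki}, its probability is at most
$\E e^{\bar\bS}=e^{(\bar\phi(1)+o(1))/\delta}$, as required.

\section{Proof of Theorem~\ref{th:smooth}}\label{app:smooth}
Let $\bm x_i$ collect the ratios
$\log[\bm\zeta_{\ell,i}(\theta)/\bm\zeta_{\ell,i}(\theta_0)]$. By
\eqref{eq:sm1},
\[
\bm x_i=[(1-\gamma)q]^ix_0+\gamma\sum_{n=0}^{i-1}[(1-\gamma)q]^n\by_{i-n}.
\]
By \eqref{eq:sm2}, identity \eqref{eq:unroll} holds with $\bm x_{i-m}$
in place of $\by_{i-m}$. After substitution, the coefficient of
$\by_{i-m}$ in the sum is $q^m\widetilde w_m$. The term in $x_0$
changes $z_{\delta,i}$ by at most $\delta q^i\|x_0\|_\infty/\gamma$. It
does not affect the limit $z_0$, and it vanishes in steady state. By
\eqref{eq:mix}, the nonnegative vectors $\widetilde w_m$ converge
geometrically to $v$. Thus (H) holds, and the proofs in
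Appendices~\ref{app:LD} and~\ref{app:exact} apply unchanged.

Let $G=\max_\ell g(e_\ell)\le1$. By the definition of $\eta_j\in[0,1]$,
we can write $A^je_k=(1-\eta_j)v+r_j$, with $r_j\ge0$ and
$\|r_j\|_1=\eta_j$. Lemma~\ref{lem:index} gives
$g(A^je_k)\le g(v)+G\eta_j$. With $\varrho=(1-\gamma)^{m+1}$, a second
application of that lemma gives
\begin{align*}
g(\widetilde w_m)&\le\gamma\sum_{j=0}^m(1-\gamma)^{m-j}
\big[g(v)+G\eta_{j+1}\big]\\
&\le(1-\varrho)\,g(v)+\varrho\,G\,\varepsilon(\gamma)\\
&\le\max\{g(v),\,G\varepsilon(\gamma)\}.
\end{align*}
Since $G\le1$, this proves the bound in part $ii)$. Its consequences
follow from \eqref{eq:Phi} and \eqref{eq:Phis}.

For independent agents,
$g(v)=\max_\ell v_\ell\,g(e_\ell)\ge v_{\min}G$. If
$\varepsilon(\gamma)\le v_{\min}$, then $g(\widetilde w_m)\le g(v)$ for
all $m$, and so $\widetilde\tau_k=b(v)$. The two exponents in
Theorem~\ref{th:trans} then coincide, and the limit exists. This proves
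part $i)$.

\end{document}
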